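# A Short Inductive Proof of the Error Bound for Sequential Learning of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When classifiers for related sub-problems are coupled by constraints, the error of one depends on the parameters of the others. Roth, Small and Titov (2009) bounded this error for classifiers learned in a sequence, relying on covering number theorems for linear and structured predictors. We prove their bound by induction on the number of examples. The inductive step consists of one Perceptron update and Jensen's inequality, and Markov's inequality completes the argument. No covering number, Rademacher or PAC-Bayesian theorem is used. The result holds for all parameter vectors at once, has explicit constants, and includes their bound for joint learning.

## 1 INTRODUCTION

A structured prediction is often assembled from local decisions which must agree with each other. For example, a system that extracts the relation *work_for* must also label its first argument as a person. The local classifiers can be trained jointly under such constraints (Inference Based Training, IBT) or one after another, each guided by its predecessors (Sequential Learning, SL). The main theorem of Roth et al. (2009, Th. 3) says that the generalization gap of the $t$-th SL classifier is controlled by the norms of the first $t$ parameter vectors, whatever the constraints are.

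Their proof is given in outline. It bounds a multi-error-level covering number by a product of covering numbers of linear classes, estimates each factor by a theorem of Zhang (2002), and inserts the result into a uniform convergence theorem of Taskar (2004). Later bounds, for a different margin loss, combine Rademacher complexity with vector contraction (Cortes et al., 2016) or again with Zhang's theorem (Mustafa et al., 2021). The shortest earlier route we know is to adapt the PAC-Bayesian margin argument (Langford and Shawe-Taylor, 2002; McAllester, 2007; Biggs and Guedj, 2022). That route needs the PAC-Bayesian theorem, which rests on a concentration inequality and a change of measure. It also needs a Gaussian divergence computation, a tail bound for the perturbed scores, and a return from the randomized classifier to the deterministic one.

In this paper, we bound a single exponential moment directly. We penalize each parameter vector $w$ by its squared distance to a center $u$, and we make the inductive claim for *every* center. On a new example there are two possibilities. If $w$ and $u$ have similar local scores, the loss of $w$ can be replaced by a loss of the fixed vector $u$. If they do not, one Perceptron update moves the center closer to $w$, and the drop in the penalty pays for the example. No cover, randomized classifier or sequence of updates has to be constructed.

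The technique is related to several classical ideas. The effect of an update on squared distance is the calculation behind the Perceptron convergence theorem (Novikoff, 1963). The closest precedents are Zhang (2002), who builds covers from mistake bounds, and Ben-David et al. (2009), who branch over the possible updates of an online learner. A loss at half the margin is standard (Schapire et al., 1998), and our auxiliary example is a one-point form of the ghost sample of Vapnik and Chervonenkis (1971). Induction on coordinates for an exponential moment is familiar from Talagrand (1995). Hanneke and Kontorovich (2026) use a different induction, on entropy, for the hard-margin SVM. What we contribute is the recursion over centers in Lemma 2, which we have not seen elsewhere.

Section 2 defines the model and states the bound. Section 3.1 contains the argument. Section 3.2 treats confidence levels below one half and the dependence of the constant on $t$.

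## 2 SEQUENTIAL LEARNING

Following Roth et al. (2009), we take binary sub-problems in a fixed order and consider the first $t$ of them. An example is a pair $z=(x,y^*)$, and $z_1,\dots,z_n$ are independent examples from one distribution, with $n>1$. The parameters $w=(w_1,\dots,w_t)$ give an output $y\in\{0,1\}^t$ the score

$$\varphi_w(y)=c(y,x)+\sum_{s=1}^t\langle w_s,f(x_s,y_s)\rangle ,$$

where $c$ is $0$ on a nonempty set of legal outputs, which may depend on $x$, and $-\infty$ elsewhere. The data is bounded: $\|f(x_s,y_s)\|\le\|x_s\|\le a_s$, with Euclidean norms. Every $\arg\max$ runs over legal outputs, and ties are broken in a fixed order.

Fix a loss $\Delta(y,y^*)\in[0,1]$ and write $d_H$ for the Hamming distance. The worst loss under a distortion of the scores of size $r$ is

$$\ell_r(w,z)=\sup\Big\{\Delta(\arg\max_y v(y),\,y^*)\;:\;|v(y)-\varphi_w(y)|\le r\,d_H(y,y^*)\text{ for all legal }y\Big\}.$$

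The expected error, the margin loss and the weighted norm are

$$\mathrm{err}(w)=\mathbb E\,\ell_0(w,z),\qquad L(w)=\sum_{i=1}^n\ell_1(w,z_i),\qquad R(w)^2=\sum_{s=1}^t a_s^2\|w_s\|^2 .$$

The claim to be proved is that, for some constant $C$, with probability at least $1-\eta$,

$$\mathrm{err}(w)\le\frac{L(w)}n+\sqrt{\frac Cn\Big(\ln\frac1\eta+R(w)^2\ln n\Big)}.\tag{1}$$

With $\Delta=I[y_t\ne y_t^*]$ this is the SL bound of Roth et al. (2009, Th. 3).¹ With $t$ equal to the total number $T$ of sub-problems and $\Delta=d_H/T$, it is their IBT bound (Th. 2).

We make two normalizations, neither of which changes $\ell_r$ or $R$. First, multiply $w_s$ by $2a_s$ and divide the features of sub-problem $s$ by $2a_s$ (if $a_s=0$, leave them at zero). We may then take $a_s=1/2$, so that $\|w\|=2R(w)$. Second, subtract $\sum_s\langle w_s,f(x_s,y^*_s)\rangle$ from all the scores. This gives

$$\varphi_w(y)=c(y,x)+\sum_{s=1}^t(y_s-y_s^*)\,\langle w,\xi_s(x)\rangle,\qquad\|\xi_s(x)\|\le1,\tag{2}$$

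where $\xi_s(x)$ equals $f(x_s,1)-f(x_s,0)$ in block $s$ and zero in the other blocks.

¹ The margin loss printed there has "$=$" in the indicator and $w^{IBT}$ in the supremum. The accompanying text shows that "$\ne$" and $w^{SL}$ are meant. If the later, unscored variables are kept in $y$ and counted in $d_H$, our proofs are unchanged.

## 3 ANALYSIS

We first prove a bound with numerical constants and then put it in the form (1). All bounds are simultaneous in $w$, so they apply however the parameters were learned.²

² We take the features and constraints to be Borel. The suprema over $w$ below are then universally measurable.

### 3.1 ERROR BOUNDS

The constraints play no part in the induction, which uses the loss only through the following observation.

**Lemma 1.** *If $|\langle w-u,\xi_s(x)\rangle|\le\frac12$ for all $s\le t$, then*

$$\ell_0(w,z)\le\ell_{1/2}(u,z)\le\ell_1(w,z).$$

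*Proof.* By (2), $|\varphi_w(y)-\varphi_u(y)|\le\frac12d_H(y,y^*)$ for legal $y$. So $\varphi_w$ is a distortion of $\varphi_u$ of size $\frac12$, and every such distortion is a distortion of $\varphi_w$ of size $1$. $\square$

The next lemma carries the proof. We need it only for $u=0$, but allowing every center is what makes the induction close.

**Lemma 2.** *Let $\lambda,K>0$. For every $m\ge0$ and every vector $u$,*

$$\mathbb E\,F_m(u)\le\big(\cosh\lambda+4t\,e^{\lambda-K/4}\big)^m,$$

*where*

$$F_m(u)=\sup_w e^{\lambda D_m(w)-K\|w-u\|^2},\qquad D_m(w)=\sum_{i=1}^m\big(\mathrm{err}(w)-\ell_1(w,z_i)\big).$$

*Proof.* We have $F_0\le1$. Let $m\ge1$, fix $u$, and draw one more independent example $z'$. Let $U$ be the list of the $4t$ points $u\pm\frac12\xi_s(x)$, where $s\le t$ and $x$ is the input of $z_m$ or of $z'$. Put $\delta=\ell_{1/2}(u,z')-\ell_{1/2}(u,z_m)$. We claim that for every $w$,

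$$e^{\lambda(\ell_0(w,z')-\ell_1(w,z_m))}\cdot e^{\lambda D_{m-1}(w)-K\|w-u\|^2}\;\le\;e^{\lambda\delta}F_{m-1}(u)+e^{\lambda-K/4}\sum_{u'\in U}F_{m-1}(u').\tag{3}$$

If the hypothesis of Lemma 1 holds at both $z_m$ and $z'$, the two factors on the left are at most $e^{\lambda\delta}$ and $F_{m-1}(u)$. Otherwise $\langle w-u,\xi\rangle>\frac12$ for some $u'=u+\frac12\xi$ in $U$, and

$$\|w-u'\|^2=\|w-u\|^2-\langle w-u,\xi\rangle+\tfrac14\|\xi\|^2\le\|w-u\|^2-\tfrac14 .$$

The two factors are then at most $e^\lambda$ and $e^{-K/4}F_{m-1}(u')$. This proves (3).

Average (3) over $z'$. By Jensen's inequality, the left side becomes at least $e^{\lambda D_m(w)-K\|w-u\|^2}$. The right side does not involve $w$, so its average bounds $F_m(u)$.

Now take expectations over the sample. Both $\delta$ and $U$ are independent of $z_1,\dots,z_{m-1}$, so the inductive hypothesis applies to each of the $4t+1$ terms. Finally, $\delta$ is symmetric and lies in $[-1,1]$, so $\mathbb E\,e^{\lambda\delta}=\mathbb E\cosh(\lambda\delta)\le\cosh\lambda$. $\square$

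**Theorem 1.** *Let $0<\eta<1$. With probability at least $1-\eta$, every $w$ satisfies*

$$\mathrm{err}(w)\le\frac{L(w)}n+\frac52\sqrt{\frac{3+\ln(1/\eta)+16R(w)^2\ln(11tn)}n}.$$

*Proof.* Take $K=4\ln(11tn)$. For each integer $j$ with $2+\ln(1/\eta)\le j\le n$, apply Lemma 2 with $\lambda=\sqrt{j/n}\le1$. Since $4e<11$ and $1\le\cosh\lambda\le e^{\lambda^2/2}$,

$$\mathbb E\,F_n(0)\le(\cosh\lambda+1/n)^n\le e^{1+j/2}.$$

By Markov's inequality, except with probability $e^{1-j}$,

$$\sqrt{j/n}\;D_n(w)\le\tfrac32j+K\|w\|^2\quad\text{for all }w.\tag{4}$$

The exceptional probabilities sum to at most $\eta/(e-1)<\eta$. Given $w$, choose $j=\lceil2+\ln(1/\eta)+K\|w\|^2\rceil$. Then $D_n(w)/n\le\frac52\sqrt{j/n}$, by (4) if $j\le n$ and trivially if $j>n$. This proves the claim, because $D_n(w)=n\,\mathrm{err}(w)-L(w)$ and $\|w\|^2=4R(w)^2$. $\square$

To obtain the IBT and SL bounds in their original form, it remains to absorb the numerical terms into $C$. Write

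$$\kappa=\frac{\ln(11tn)}{\ln n},\qquad\text{so that}\qquad1\le\kappa\le\log_2(22t).$$

**Theorem 2** (Roth et al., 2009, Th. 2 and Th. 3). *Let $0<\eta<1$. With probability at least $1-\eta$, inequality (1) holds for every $w$, where $C=100\kappa$ if $\eta\le\frac12$ and $C=1600\kappa$ otherwise. In particular, $C=1600\log_2(22t)$ serves for all sample sizes, confidence levels, distributions and constraints.*

*Proof.* If $\eta\le\frac12$, substitute $3+\ln(1/\eta)\le16\ln(1/\eta)$ and $\ln(11tn)=\kappa\ln n$ in Theorem 1. The case $\eta>\frac12$ is deduced from this one in section 3.2. $\square$

### 3.2 THE CONSTANT

**Confidence below one half.** Inequality (1) has no additive constant under the square root, so its literal form needs a separate check when $\eta$ is close to $1$ and $w$ is close to $0$. Let $\eta>\frac12$, $C_0=100\kappa$ and $C=16C_0$.

Let $B$ be the event that (1) fails for some $w$ with $\|w\|\ge1$. For such $w$ we have $\ln(4n)\le12R(w)^2\ln n$, and therefore

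$$\frac1n+\sqrt{\frac{C_0}n\big(\ln(4n)+R(w)^2\ln n\big)}\le\sqrt{\frac CnR(w)^2\ln n}.$$

Replacing $z_i$ by an independent copy changes $L(w)/n$ by at most $1/n$. Apply the case already proved to the modified sample, with failure probability $1/(4n)$. This gives $\Pr(B\mid z_i)\le1/(4n)$ for every $i$.

Now let $\|w\|<1$. Distinct legal outputs satisfy

$$|\varphi_w(y)-\varphi_w(y')|<d_H(y,y')\le d_H(y,y^*)+d_H(y',y^*).$$

So any legal output becomes the maximizer when its score is raised, and all others are lowered, by the permitted amounts. Hence $\ell_1(w,z)$ equals $g(z)=\max_{y\text{ legal}}\Delta(y,y^*)$, and $\mathrm{err}(w)\le\mathbb Eg$. Put

$$X_i=g(z_i)-\mathbb Eg,\qquad X=\frac1n\sum_iX_i,\qquad\varepsilon=\sqrt{\frac Cn\ln\frac1\eta}.$$

Then (1) holds for every $w$ on the event $B^c\cap\{X\ge-\varepsilon\}$. Call its probability $q$.

If $q\ge\frac12$ we are done. Otherwise $\Pr(X<-\varepsilon)\ge\frac12-\frac18$, so the positive and negative parts of $X$ satisfy $\mathbb EX^+=\mathbb EX^-\ge\frac38\varepsilon$. Also,

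$$\mathbb E[X^+I_B]\le\frac1n\sum_i\mathbb E[X_i^+I_B]\le\frac{\mathbb EX_1^+}{4n}\le\frac{\mathbb EX^+}4,$$

where the last step is Jensen's inequality applied to $\mathbb E[X\mid z_1]=X_1/n$. By the Cauchy–Schwarz inequality,

$$\tfrac9{32}\,\varepsilon\le\mathbb E[X^+I_{B^c}]\le\sqrt{q\,\mathbb EX^2}\le\sqrt{q/n}.$$

Thus $q\ge(9/32)^2C\ln(1/\eta)\ge1-\eta$, which completes the proof of Theorem 2.

**Norm bounds fixed in advance.** The constant in Theorem 2 is absolute whenever $t$ is at most a fixed power of $n$. The covering argument of Roth et al. (2009) works with a class $W=\{w:\|w_s\|\le b_s\text{ for all }s\}$ chosen before the sample. For such a class our proof gives an absolute constant for *every* $t$: inequality (1) holds on $W$ with $C=16000$ and with $\beta^2=\sum_sa_s^2b_s^2$ in place of $R(w)^2$.

To see this, assume $\beta^2\le n$, since the claim is otherwise trivial. After normalization, call a block active if $b_s>\frac12$. There are at most $16\beta^2\le16n$ active blocks. In Lemma 2, restrict $w$ to $W$ and use only centers that vanish on the inactive blocks. An inactive block always satisfies the hypothesis of Lemma 1. So $U$ needs only the updates in active blocks, and these are again permitted centers. Theorems 1 and 2 therefore hold on $W$ with $16n$ in place of $t$, and $\kappa=\ln(176n^2)/\ln n\le10$.

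**An illustrative problem.** When the bound is required for all $w$ at once, no proof can make $C$ independent of $t$. Let $N=2^n$ and $t=2N+1$, and index the first $2N$ variables by pairs $(j,k)$ with $j\le N$ and $k\in\{0,1\}$. There is one legal output for each pair: it has $y_{(j,k)}=1$, $y_t=k$, and zeros elsewhere. The input consists of independent fair bits $\sigma_1,\dots,\sigma_N$. Set $x_{(j,k)}=I[\sigma_j=k]$, $x_t=0$, $f(x_s,y_s)=y_sx_s$ and $a_s=1$. The correct output is the one indexed by $(1,k^*)$, where $k^*$ is another independent fair bit.

Let $w^j$ put weight $7$ on $(j,0)$ and $(j,1)$, and zero elsewhere. Legal outputs are within Hamming distance $3$ of each other, so $w^j$ predicts $y_t=\sigma_j$ under every distortion of size $1$. Its SL error is $\frac12$, and $R(w^j)^2=98$. With probability $1-(1-2^{-n})^N>\frac12$, some $w^j$ has zero margin loss. Hence (1) with $\eta=\frac12$ forces $C\ge n/(396\ln n)$, which is of order $\ln t/\ln\ln t$.

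## 4 CONCLUSIONS

The error bounds for sequential and joint learning under constraints follow from one recursion, inequality (3). Each new example either cannot distinguish a parameter vector from the current center or supplies an update that brings the center closer. The number of possible updates is linear in the number of sub-problems and does not depend on the constraints. This explains why the constraints are absent from the complexity term, and why the number of sub-problems enters the constant only through a logarithm.
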